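# The Communication Cost of Exact Distributed Nearest Lattice Point Search: $n$ Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes observes one coordinate of a vector, and the nodes broadcast messages in order to find the nearest point of a lattice in $\mathbb R^n$ without error. We study the average number of bits needed once the Babai point is known, when the residual vector is uniform on the Babai cell. Vaishampayan and Bollauf showed that this cost is finite for $n=2$. For every $n$ and every triangular generator matrix, we determine it in terms of a geometric quantity $\Phi$, to within $O(n\log(2+\Phi/n))$ bits. For Korkine–Zolotarev reduced bases, $\frac32 n\log_2 n+4n$ bits and two rounds suffice on average, and the constant $\frac32$ cannot be lowered. We also prove that good quantizers are expensive. If the normalized second moment of the lattice is $1+\varepsilon$ times that of a ball, at least $n\log_2\frac{1}{\varepsilon+1/n}-O(n)$ bits are required.

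## I. Introduction

The nearest lattice point problem asks for the point of a lattice $\Lambda\subset\mathbb R^n$ at least Euclidean distance from a given vector $x$. In its distributed form, $x_i$ is available only at node $i$, and the nodes communicate until all of them know the answer.

Vaishampayan and Bollauf [1] solve this problem in two stages. Stage-I finds the Babai point [2], which confines $x$ to a known box; its cost is studied in [3]. Stage-II corrects the Babai point to the nearest point. For $n=2$, a reduced basis, and a source that is uniform on each Babai cell, [1, Theorem 5] completes Stage-II with zero error and with finitely many bits and rounds on average. Higher dimensions are left open there. The planar calculations in [1] also suggest that better quantizers require more communication.

Vaishampayan [4] gives a converse for the comparison step of the planar protocol. In [5] he treats $n$ nodes and a single hyperplane with $\pm1$ weights, leaving a gap between $n$ and $O(n\log n)$ bits in the balanced case. These converses use the size of the rectangles created by a protocol, a method developed for average cost by Orlitsky and El Gamal [6]. Li and El Gamal [7] bound the entropy of dyadic decompositions of convex sets, for the purpose of distributed simulation. We know of no earlier determination of the Stage-II cost for general lattices of dimension $n>2$.

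We keep the source model of [1] and count each broadcast once. Our results, all for Stage-II with zero error, are the following.

- **Every lattice.** For every triangular generator matrix, the optimal rate lies between $\Phi-n\log e$ and $\Phi+n\log(2+\Phi/n)+n$, with $\Phi$ defined in (3). The protocol achieving the upper bound is optimal to within a factor $1+o(1)$ whenever the optimal rate per node tends to infinity (Theorem 2).
- **The worst reduced basis.** For every Korkine–Zolotarev reduced basis, $\frac32n\log n+4n$ bits and two rounds suffice on average (Theorem 3). Some such bases require $\frac32n\log n-O(n\log\log n)$ bits, however many rounds are used (Theorem 4).
- **Good quantizers.** A lattice whose normalized second moment is $1+\varepsilon$ times that of a ball requires $n\log\frac1{\varepsilon+1/n}-70n$ bits, for every choice of basis (Theorem 5). For suitable lattices and bases with $\varepsilon=O(1/n)$, this is attained to within $O(n)$ (Theorem 6).

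Secs. II and III fix the notation and the model. The adaptive protocol is described in Sec. IV, and its rate and the converse are derived in Sec. V. Sec. VI treats reduced bases and Sec. VII treats good quantizers. A discussion and a summary follow in Secs. VIII and IX. The longer proofs are in the appendices.

## II. Mathematical Preliminaries

We write $\log$ for the base-two logarithm, $u_+=\max(u,0)$ and $\ln^+u=(\ln u)_+$. Entropy $H$ is in bits. Differential entropy $h$ and relative entropy $D$ are in nats. Constants in $O(\cdot)$ are absolute. Boxes are axis-parallel, and $[-s,s]=\prod_i[-s_i,s_i]$.

Let $\Lambda=V\mathbb Z^n$ have full rank, with $\operatorname{vol}\Lambda=|\det V|$ and minimum distance $\lambda_1(\Lambda)$. The lattice point nearest to $x$, which is unique for almost every $x$, is denoted by $y_v(x)$. The closed Voronoi cell of the origin is

$$\mathcal V=\{z:\ z\cdot v\le\|v\|^2/2\ \text{ for all }v\in\Lambda\}.$$

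Let $\mathbb B_n$ be the Euclidean unit ball. The effective radius $r_\Lambda$ is defined by $\operatorname{vol}(r_\Lambda\mathbb B_n)=\operatorname{vol}\Lambda$. We use the standard estimates

$$2^n\le\operatorname{vol}(\sqrt n\,\mathbb B_n)\le(2\pi e)^{n/2}\le5^n.\tag{1}$$

A bounded random vector $R\in\mathbb R^k$ with finite differential entropy satisfies

$$\sum_{i=1}^kE\ln^+\frac1{|R_i|}\le E\|R\|^2+2k\ln5-2h(R).\tag{2}$$

Indeed, $\max(1,|u|^{-1/2})e^{-u^2/2}$ has integral at most $\sqrt{2\pi}+2<5$. Normalize it to a density. The relative entropy of $R$ with respect to the $k$-fold product of this density is nonnegative, which gives (2).

## III. Lattice Basis, Source Model and Protocols

### A. Lattice Basis

The generator matrix $V$ is upper triangular, with positive diagonal entries $d_1,\dots,d_n$. Thus the coordinate axes are the Gram–Schmidt directions of the basis. The Babai cell $\mathcal B=\prod_i[-d_i/2,d_i/2]$ is a fundamental region of $\Lambda$.

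Let $\pi_i$ delete the first $i-1$ coordinates. The basis is *Korkine–Zolotarev (KZ) reduced* if $d_i=\lambda_1(\pi_i\Lambda)$ for all $i$, and $|v_{i,j}|\le d_i/2$ for $i<j$. Every lattice has such a basis, up to rotation. For $n=2$ this is the Gauss–Lagrange reduction assumed in [1]. We assume reduction only where stated.

### B. Source Model

As in [1], the source density is constant on each Babai cell. After Stage-I the nodes subtract the Babai point. The residual $X$ is uniform on $\mathcal B$ and independent of that point, and node $i$ holds $X_i$. Since $\mathcal B$ and $\mathcal V$ are both fundamental regions,

$$Z=X-y_v(X)$$

is uniform on $\mathcal V$.

### C. Protocols

Every message is heard by all nodes. A message is a measurable function, with countable range, of the sender's coordinate and the earlier messages. The earlier messages determine who speaks next, when to stop, and the output. In one round each node sends at most one message. Local computation is unrestricted.

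A protocol has *zero error* if it stops and outputs $y_v(X)$ with probability one. With ideal entropy coding, as in [1], its rate is $\bar\zeta=H(T)$, where $T$ is the transcript. Its average number of rounds is $\bar N$. Let $\zeta^*(V)$ be the infimum of $\bar\zeta$ over zero-error protocols. Randomization cannot lower this infimum, since one may condition on the random choices.

The protocols constructed below send only bits that are unbiased given the past. Their rate therefore equals the expected number of bits actually sent.

## IV. Description of the Adaptive Bisection Protocol

### A. Boxes Inside a Voronoi Cell

Let $x$ be interior to its Voronoi cell. Call $s\in\prod_i[0,d_i/2]$ *feasible at $x$* if

$$x+[-s,s]\subset\mathcal V+y_v(x).$$

The feasible vectors form a polytope containing a positive vector. By strict concavity of $\sum_i\log s_i$, exactly one of them, denoted by $s(x)$, maximizes $\prod_is_i$. The map $s(\cdot)$ is $\Lambda$-periodic and continuous inside each cell. Define

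$$\Phi=\Phi(V)=E\sum_{i=1}^n\log\frac{d_i}{2s_i(X)}=E\sum_{i=1}^n\log\frac{d_i}{2s_i(Z)}.\tag{3}$$

Each summand is nonnegative. To see that $\Phi$ is finite, take $0<c\le1$ with $c\mathcal B\subset\mathcal V$. If $z\in u\mathcal V$ with $u<1$, then by convexity the vector with entries $(1-u)cd_i/2$ is feasible at $z$. Finiteness follows from $\Pr\{Z\in u\mathcal V\}=u^n$.

For every $y\in\Lambda$, writing $\hat y=y_v(x)$, we have

$$\sum_is_i(x)\,|y_i-\hat y_i|\le\tfrac12\big(\|x-y\|^2-\|x-\hat y\|^2\big).\tag{4}$$

This states that the point with coordinates $x_i+s_i(x)\operatorname{sign}(y_i-\hat y_i)$ is no closer to $y$ than to $\hat y$.

### B. Choosing the Next Speaker

The nodes maintain a box $Q$ containing $X$, with half-widths $q_1,\dots,q_n$. Initially $Q=\mathcal B$. They repeat the following steps.

1. If $Q$ lies in one closed Voronoi cell, output its lattice point and stop.
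2. Otherwise, let $i$ be the least index for which
$$E[s_i(X)\mid X\in Q]\le q_i.\tag{5}$$
3. Node $i$ announces which half of its current interval contains $X_i$, and $Q$ is halved accordingly.

Condition (5) depends only on $Q$, so every node can evaluate it. It asks that coordinate $i$ not yet be known more finely than is needed on average. The main point is that Step 2 is always possible.

**Theorem 1.** *If a box $Q\subset\mathcal B$ of positive volume is not contained in one closed Voronoi cell, then (5) holds for some $i$.*

*Proof.* In this proof $X$ is uniform on $Q$. Let $Y=y_v(X)$, and let $Y'$ be a copy of $Y$ independent of $X$. Put

$$w_i=\min_{a\in\mathbb R}E|Y_i-a|,$$

and let $a_i$ attain the minimum. Since the cells are closed, the hypothesis implies that $Y$ is not almost surely constant. Hence some $w_i$ is positive.

Apply (4) with $x=X$ and $y=Y'$, and take expectations. Since $E[\,|Y_i'-Y_i|\mid X]\ge w_i$, the left side is at least $\sum_iw_iEs_i(X)$. Since $E\|Y'\|^2=E\|Y\|^2$, the right side equals

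$$E[X\cdot Y]-EX\cdot EY=\sum_iE[(X_i-EX_i)(Y_i-a_i)]\le\sum_iq_iw_i.$$

Thus $\sum_iw_i\,(Es_i(X)-q_i)\le0$, and some index with $w_i>0$ satisfies (5). ∎

## V. Communication Rate Calculations

The converse below is a rectangle-size argument in the manner of [5], [6], made separately at each input. The upper bound uses a potential function of the kind familiar from online packing and covering [8].

**Theorem 2.** *For every $n$ and every upper triangular generator matrix $V$, the adaptive bisection protocol has zero error, and its rate $\bar\zeta$ satisfies*

$$\Phi-n\log e\ \le\ \zeta^*(V)\ \le\ \bar\zeta\ \le\ \Phi+n\log\Big(2+\frac\Phi n\Big)+n.\tag{6}$$

*In particular, $\bar\zeta\le\zeta^*+n\log(4+\zeta^*/n)+3n$.*

*Proof. Lower bound.* Take any zero-error protocol, and a transcript $t$ of positive probability with output $y$. The inputs producing $t$ form a product set $A_1\times\dots\times A_n$. Hence $\Pr\{T=t\}=\prod_i|A_i|/d_i$, where $|A_i|$ is Lebesgue measure.

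The support of the uniform distribution on this product set lies in the closed convex set $\mathcal V+y$. So does the convex hull of that support, which is a box $\prod_i[l_i,u_i]\subset\mathcal B$. Given $T=t$, the vector with entries

$$\sigma_i=\min(X_i-l_i,\ u_i-X_i)$$

is therefore almost surely feasible at $X$.

Given $T=t$, the density of $X_i$ is at most $1/|A_i|$. Thus $\Pr\{2\sigma_i\le\theta|A_i|\mid T=t\}\le\theta$ for all $\theta>0$. Integrating this tail bound gives $E[\ln(|A_i|/2\sigma_i)\mid T=t]\le1$. By the maximality of $s(X)$,

$$E\Big[\sum_i\log\frac{d_i}{2s_i(X)}\ \Big|\ T=t\Big]\le\log\frac1{\Pr\{T=t\}}+n\log e.$$

Averaging over $t$ gives $\Phi\le H(T)+n\log e$.

*Upper bound.* Let $\zeta\le\infty$ be the number of bits sent by the adaptive protocol. Put $\zeta_k=\min(\zeta,k)$, and let $q^{(k)}$ be the vector of half-widths after $\zeta_k$ bits. Define

$$\Psi_k=\sum_i\frac{s_i(X)}{q_i^{(k)}},\qquad\text{so that }\Psi_0\le n.$$

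A bit from node $i$ increases this sum by $s_i(X)/q_i$. Given the earlier bits, $X$ is uniform on $Q$, so by (5) the increase has conditional mean at most one. Therefore $E\Psi_k\le n+E\zeta_k$.

Every bit halves the volume of $Q$, so $\prod_i2q_i^{(k)}=2^{-\zeta_k}\prod_id_i$. By concavity of the logarithm,

$$E\zeta_k-\Phi=E\sum_i\log\frac{s_i(X)}{q_i^{(k)}}\le n\log\frac{E\Psi_k}n\le n\log\Big(1+\frac{E\zeta_k}n\Big).$$

Put $\phi=\Phi/n$ and $g(\ell)=\ell-\log(1+\ell)$. We have shown that $g(E\zeta_k/n)\le\phi$. The function $g$ increases on $[1,\infty)$, and at $\ell_0=\phi+1+\log(2+\phi)$,

$$g(\ell_0)-\phi=\log\frac{2(2+\phi)}{2+\phi+\log(2+\phi)}>0.$$

Hence $E\zeta_k\le n\ell_0$ for every $k$, and monotone convergence gives $E\zeta\le n\ell_0$. In particular the protocol stops almost surely, and its output is correct by Step 1.

The last assertion follows by substituting $\Phi\le\zeta^*+n\log e$ in the upper bound. ∎

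**Remark 1.** The proof of the lower bound uses only that the classes are convex. Consider the balanced classifier of [5], which decides whether $\sum_iX_i\ge n/2$ for $X$ uniform on $[0,1]^n$. Feasibility forces $\sum_is_i\le|\sum_iX_i-n/2|$, and the right side has mean at most $\sqrt{n/12}$. Jensen's inequality gives $\Phi\ge\frac n2\log(3n)$. The order $n\log n$ achieved in [5] is therefore optimal.

## VI. A Protocol with Two Rounds on Average

The adaptive protocol sends one bit at a time. We now let all nodes speak in every round, as in the bit-exchange protocols of [1], [5], but make the first message longer. The analysis shrinks the Voronoi cell, much like the erosion argument of [7].

Choose positive $a_i$ with $[-a/2,a/2]\subset\mathcal V$, and put

$$k_i=\max\{0,\lceil\log(4nd_i/a_i)\rceil\}.$$

In the first round node $i$ sends the first $k_i$ binary digits of $X_i/d_i+1/2$. In each later round every node sends one more digit. The protocol stops after the first round in which the known box lies in one closed Voronoi cell.

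**Theorem 3.** *For every upper triangular generator matrix $V$, this protocol has zero error, with*

$$\bar N\le2,\qquad\bar\zeta\le\sum_ik_i+n.\tag{7}$$

*If $V$ is KZ reduced, one may take $a_i=d_i/\sqrt n$, and then*

$$\bar\zeta\le\tfrac32\,n\log n+4n.$$

*Proof.* Put $\theta_j=2^{-j}/n$. After round $j$, side $i$ of the known box has length at most $\theta_ja_i/2$. The box therefore lies in $X+\theta_j\mathcal V$. If $Z\in(1-\theta_j)\mathcal V$, it lies in $y_v(X)+\mathcal V$, and the protocol stops. The number $N$ of rounds thus satisfies

$$\Pr\{N>j\}\le1-(1-\theta_j)^n\le2^{-j},\qquad j\ge1.$$

Summing over $j$ proves (7).

Now let $V$ be KZ reduced and $v\in\Lambda$. If $v_i\ne0$, then $\pi_iv\ne0$, so $d_i\le\|\pi_iv\|\le\|v\|$. Consequently

$$\sum_i\frac{d_i}{2\sqrt n}|v_i|\le\frac{\|v\|}{2\sqrt n}\sum_i|v_i|\le\frac{\|v\|^2}2.$$

Hence $\mathcal B/\sqrt n\subset\mathcal V$. With $a_i=d_i/\sqrt n$ we have $k_i\le\frac32\log n+3$. ∎

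No amount of further interaction improves the leading constant.

**Theorem 4.** *For every sufficiently large $n$ there is a KZ-reduced generator matrix $V$ with*

$$\zeta^*(V)\ge\tfrac32\,n\log n-O(n\log\log n).$$

*Thus the supremum of $\zeta^*(V)$ over KZ-reduced $n\times n$ matrices is $(\frac32+o(1))\,n\log n$.*

*Proof.* The construction is given in Appendix A. ∎

**Remark 2.** Without reduction there is no bound depending on $n$ alone. Take $\mathbb Z\times M\mathbb Z$, with $M$ a positive integer, and the basis $(M,M),(1,0)$. The Gram–Schmidt axes make an angle of $45^\circ$ with the sides of the Voronoi cell. Hence $s_1+s_2\le1/\sqrt2$, and $\Phi\ge\log(2M)$.

## VII. Dependence on Quantization Efficiency

The normalized second moment of $\Lambda$ is $G(\Lambda)=E\|Z\|^2/(n(\operatorname{vol}\Lambda)^{2/n})$. Let $G_n^\circ$ be the same quantity for a ball, and put

$$\varepsilon(\Lambda)=\frac{G(\Lambda)}{G_n^\circ}-1=\frac{(n+2)E\|Z\|^2}{n\,r_\Lambda^2}-1.$$

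This is nonnegative, because a comparison of volumes gives

$$\Pr\{\|Z\|\le u\,r_\Lambda\}\le u^n,\qquad u\ge0.\tag{8}$$

**Theorem 5.** *Every upper triangular generator matrix $V$ satisfies*

$$\zeta^*(V)\ge n\log\frac1{\varepsilon(\Lambda)+1/n}-70n.$$

*Proof.* The argument is given in Appendix B. ∎

The idea is that a good quantizer is sensitive to noise. After a small Gaussian perturbation of the input, the new quantization error has conditional mean close to zero, given the old one. The nearest lattice point must then move in most coordinates, and (4) forces most of the $s_i$ to be small.

**Theorem 6.** *For every sufficiently large $n$ there is an upper triangular generator matrix, not necessarily reduced, with $\varepsilon(\Lambda)=O(1/n)$ and*

$$n\log n-O(n)\le\zeta^*(V)\le n\log n+8n.$$

*The upper bound is achieved with $\bar N\le2$.*

*Proof.* The construction is given in Appendix C. ∎

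## VIII. Discussion

Theorem 5 proves an asymptotic form of the relation between quantization and communication suggested in [1]. Since $G_n^\circ\ge1/(2\pi e)$, any sequence of lattices with $n\to\infty$ and $G(\Lambda)\to1/(2\pi e)$ needs an unbounded number of bits per node, whichever bases are used. By Theorem 2, the adaptive protocol is optimal to within a factor $1+o(1)$ along every such sequence.

The coefficient of the logarithm in Theorem 5 is also correct for larger $\varepsilon$. Let $k$ be a large divisor of $n$, and take the orthogonal sum of $n/k$ copies of the $k$-dimensional lattice of Theorem 6. Since $2\pi eG_k^\circ=1+O((\log k)/k)$, this lattice has $\varepsilon=O((\log k)/k)$. Its cost is at most $n\log k+8n$, while Theorem 5 gives at least $n\log k-n\log\log k-O(n)$.

The constants in the $O(n)$ terms have not been optimized. For $n=2$, the rate computed in [1] is smaller than our general upper bounds. We do not know whether the term $n\log(2+\Phi/n)$ in (6), or the term $n\log\log n$ in Theorem 4, can be replaced by $O(n)$.

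## IX. Summary and Conclusions

For a residual uniform on the Babai cell and broadcast messages, we have determined the cost of passing from the Babai point to the nearest lattice point in every dimension, up to the gap in (6). For KZ-reduced bases the worst-case cost is $(\frac32+o(1))n\log n$ bits, and two rounds on average suffice to achieve it. In high dimensions, approaching the second moment of a ball forces the cost per node to grow without bound.

## Appendix A: Proof of Theorem 4

We attach copies of the root lattices $A_k$ to a good covering lattice of smaller dimension. The root lattices fix the Gram–Schmidt axes, and the covering lattice forces high precision along them.

Let $n$ be large, $m=\lfloor n/\ln n\rfloor$ and $K=\lceil n/m\rceil$. Write $n=\sum_{l=1}^m(k_l+1)$ with $2\le k_l+1\le K$.

### A. The Lattice

Let $L\subset\mathbb R^m$ be a Haar–Siegel random lattice of volume one, with covering radius $\mu$. We use two known facts.

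- For an absolute constant $c$, the covering density $\Theta=(\mu/r_L)^m$ is at most $cm^3$ with probability tending to one [9, Corollary 1.4].
- The expected number of nonzero points of $L$ in a measurable set equals the volume of that set [10]. Hence $\lambda_1(L)\ge r_L/2$ with probability at least $1-2^{-m}$.

Fix a lattice with both properties. For large $m$ it satisfies $\lambda_1(L)/2\le\mu\le2r_L\le4\lambda_1(L)$. Rescale it so that

$$\lambda_1(L)^2=2K,\qquad\text{and hence}\qquad1\le\mu^2\le32K.$$

Take an orthonormal basis $\{e_{l,j}:1\le l\le m,\ 0\le j\le k_l\}$ of $\mathbb R^n$. Place $L$ in the span of $e_{1,0},\dots,e_{m,0}$. Let $\Lambda$ be generated by $L$ and the vectors

$$g_{l,j}=e_{l,j}-e_{l,0},\qquad1\le j\le k_l.$$

Let $F$ be the span of the $g_{l,j}$. It consists of the vectors whose coordinates sum to zero in each block $l$. Every point of $\Lambda$ is uniquely $w+p$, where $w\in L$ and $p$ is an integer vector in $F$.

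### B. A KZ-Reduced Basis

Order the $g_{l,j}$ lexicographically. Their Gram–Schmidt directions and lengths are

$$u_{l,j}=\frac{je_{l,j}-\sum_{i<j}e_{l,i}}{\sqrt{j(j+1)}},\qquad d_{l,j}=\sqrt{1+1/j}.$$

Project a lattice point $w+p$ orthogonally to all the $g$'s that precede $g_{l,j}$. We claim that the result is zero or has squared length at least $1+1/j$.

If $w\ne0$, even the projection on $F^\perp$ has squared length

$$\sum_{l'}\frac{w_{l'}^2}{k_{l'}+1}\ge\frac{\lambda_1(L)^2}K=2.$$

If $w=0$, the blocks before $l$ contribute nothing, and each block after $l$ contributes either $0$ or at least $2$. In block $l$, the projection replaces coordinates $0,\dots,j-1$ by their mean. This block therefore contributes

$$\frac1j\Big(\sum_{i\ge j}p_{l,i}\Big)^2+\sum_{i\ge j}p_{l,i}^2,$$

which is either $0$ or at least $1+1/j$. This proves the claim.

The $g_{l,j}$ form a basis of $\Lambda\cap F$. Append lifts of a KZ basis of the projection of $\Lambda$ on $F^\perp$. Then size-reduce, which leaves the Gram–Schmidt vectors unchanged. The result is a KZ basis of $\Lambda$. Let $V$ be its matrix in its Gram–Schmidt frame. Then $n-m$ of the nodes observe the coordinates along the $u_{l,j}$, and we write $s_{l,j}$ for the corresponding entries of $s(Z)$.

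### C. The Voronoi Cell

Write a point of $\mathcal V$ as $(a,b)$, where $a\in\mathbb R^m$ lists the coordinates along the $e_{l,0}$ and $b\in\mathbb R^{n-m}$ lists those along the other $e_{l,j}$. Since $L\subset\Lambda$, the vector $a$ lies in the Voronoi cell of $L$. Hence

$$\Delta(a):=\mu^2-\|a\|^2\ge0.\tag{9}$$

Above each point of $\mathbb Z^{n-m}$, the lattice $\Lambda$ contains a translate of $L$. Therefore $\|a\|^2+\|b\|^2\le\mu^2+\operatorname{dist}(b,\mathbb Z^{n-m})^2$. Since $u^2-\operatorname{dist}(u,\mathbb Z)^2\ge(2|u|-1)_+$, it follows that

$$\sum_i(2|b_i|-1)_+\le\Delta(a).$$

For any $\theta>0$, the slice of $\mathcal V$ at $a$ thus has volume at most

$$e^{\theta\Delta(a)}\Big(\int_{\mathbb R}e^{-\theta(2|u|-1)_+}\,du\Big)^{n-m}=e^{\theta\Delta(a)}(1+1/\theta)^{n-m}.$$

Put $J(a)=m\ln(\mu/\|a\|)$. The inequality $1-u^2\le-2\ln u$ gives $\Delta\le2\mu^2J/m$. Take $\theta=m/(4\mu^2)$, so that $\theta\Delta\le J/2$ and $n/\theta\le128K^2$.

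Write $Z=(A,B)$. Since $\operatorname{vol}\Lambda=\operatorname{vol}L$, the density of $A$ is supported on $\mu\mathbb B_m$ and satisfies

$$p_A(a)\le\frac{M\,e^{J(a)/2}}{\operatorname{vol}(\mu\mathbb B_m)},\qquad M=\Theta\,e^{128K^2}.\tag{10}$$

Under the uniform distribution on $\mu\mathbb B_m$, the variable $J$ is exponential with mean one. So (10) gives $Ee^{J(A)/4}\le4M$. By Jensen's inequality,

$$EJ(A)\le4\ln(4M)=O(\ln^2n),\qquad E\Delta(A)=O\Big(\frac{\ln^3n}m\Big).\tag{11}$$

Let $R=\sqrt m\,A/\mu$, so that $\|R\|^2\le m$. By (1), (10) and (11),

$$h(R)\ge m\ln2-\ln M-\tfrac12EJ(A)\ge0$$

for large $n$. Now (2) yields

$$\sum_lE\ln^+\frac1{|R_l|}\le5m.\tag{12}$$

### D. Bounding $\Phi$

The component of $u_{l,j}$ in the span of $L$ is $-e_{l,0}/\sqrt{j(j+1)}$, which has length at least $1/K$. Move from $Z$ by $\pm s_{l,j}u_{l,j}$ for all $l,j$, choosing the signs to increase each $|A_l|$. The new point lies in $\mathcal V$, so (9) gives

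$$\sum_l\Big(|A_l|+\frac1K\sum_js_{l,j}\Big)^2\le\mu^2.$$

Expanding, and using $|A_l|\ge|R_l|/\sqrt m$, we obtain

$$\sum_{l,j}2s_{l,j}|R_l|\le K\sqrt m\,\Delta(A).$$

This sum has $n-m$ terms. Concavity of the logarithm and (12) give

$$E\sum_{l,j}\ln(2s_{l,j})\le(n-m)\ln\frac{K\sqrt m\,E\Delta(A)}{n-m}+5Km.$$

By (11), the fraction is $O(n^{-3/2}\ln^5n)$. Also $Km\le2n$ and $m\ln n\le n$. The right side is therefore at most $-\frac32n\ln n+O(n\ln\ln n)$.

Finally, $d_{l,j}\ge1$, and the other $m$ summands in (3) are nonnegative. Hence $\Phi\ge\frac32n\log n-O(n\log\log n)$, and Theorem 2 completes the proof. ∎

## Appendix B: Proof of Theorem 5

Put $\varepsilon=\varepsilon(\Lambda)$ and $\delta=\varepsilon+1/n$. We may assume $\delta\le1$, since otherwise the bound is negative. Scaling changes neither side, so let $r_\Lambda=\sqrt n$. Then

$$E\|Z\|^2\le n(1+\varepsilon)\le2n,\qquad h(Z)=\ln\operatorname{vol}\Lambda\ge n\ln2.\tag{13}$$

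Write $s=s(Z)$, and let $I$ be an independent uniform index in $\{1,\dots,n\}$.

### A. Adding Noise

Fix $0<t\le1$, and let $W$ be an independent centered Gaussian vector with covariance $t$ times the identity. Put

$$U=y_v(Z+W),\qquad Z'=Z+W-U,\qquad\psi=\psi(Z)=E[Z'\mid Z].$$

For each value of $W$, the vector $Z'$ is uniform on $\mathcal V$. Hence $Z'$ is independent of $W$. Applying (4) with $x=Z$ and $y=U$ gives

$$E\sum_is_i|U_i|\le\tfrac12E\big[\|Z'-W\|^2-\|Z\|^2\big]=\frac{nt}2.$$

Since $E[U\mid Z]=Z-\psi$, it follows that

$$E\big[s_I\,|Z_I-\psi_I|\big]\le t/2.\tag{14}$$

### B. The Conditional Mean Is Small

This step exploits the fact that the error of a good lattice quantizer has nearly maximal entropy for its variance, a viewpoint due to Zamir and Feder [11].

Let $f(x)=\frac12\operatorname{dist}(x,\Lambda)^2$. From $1-u^2\le-2\ln u$ and (8),

$$E\exp\Big(\frac n4-\frac{f(Z)}2\Big)\le E\Big(\frac{\|Z\|}{\sqrt n}\Big)^{-n/2}\le2.$$

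The same bound holds with $f(Z+W)=f(Z')$ in place of $f(Z)$.

Put $S=E\|\psi\|^2$ and $\eta=t/3$. Let $P$ be the law of $(Z,W-\eta\psi)$ and $P_0$ the law of $(Z,W)$. Then $D(P\|P_0)=\eta^2S/(2t)$. Apply the variational inequality

$$E_Pg\le D(P\|P_0)+\ln E_{P_0}e^g$$

to $g(z,w)=n/4-f(z+w)/2$. This gives

$$Ef(Z+W-\eta\psi)\ge\frac n2-\frac{\eta^2S}t-2\ln2.$$

For a bound in the other direction, measure the distance to the lattice point $U$. Since $E[Z'\cdot\psi]=S$,

$$Ef(Z+W-\eta\psi)\le\tfrac12E\|Z'-\eta\psi\|^2\le\frac n2(1+\varepsilon)-\eta S+\frac{\eta^2S}2.$$

For $t\le1$ we have $\eta-\eta^2/2-\eta^2/t\ge t/6$. The two bounds therefore give $tS/6\le n\varepsilon/2+2\ln2\le2n\delta$, that is,

$$E\psi_I^2\le12\delta/t.\tag{15}$$

### C. Combining the Noise Levels

For $0\le u\le\ln(1/\delta)$, put $a=e^{-u/5}$ and $t=\delta e^{3u/5}\le1$. If $s_I>\delta e^u$, then at least one of the following events occurs:

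$$|Z_I|<a,\qquad|\psi_I|\ge a/2,\qquad s_I|Z_I-\psi_I|\ge\delta e^ua/2.$$

By (15), (14) and Markov's inequality, the last two have probabilities at most $48e^{-u/5}$ and $e^{-u/5}$. Thus

$$\Pr\{s_I>\delta e^u\}\le\Pr\{|Z_I|<e^{-u/5}\}+\min(1,49e^{-u/5}).$$

Integrate over $0\le u\le\ln(1/\delta)$. The integral of the left side over larger $u$ equals $E\ln^+s_I$. Hence

$$E\ln\frac{s_I}\delta\le5E\ln^+\frac1{|Z_I|}+5(1+\ln49)+E\ln^+s_I.\tag{16}$$

By (2) and (13), $E\ln^+(1/|Z_I|)\le2+2\ln(5/2)<4$. The middle term of (16) is less than $25$.

For the last term, condition on all coordinates of $Z$ except $Z_i$. Then $Z_i$ is uniform on an interval of some length $\ell\ge2s_i$, and its conditional second moment is at least $\ell^2/12$. Thus $Es_I^2\le3EZ_I^2\le6$. Since $\ln^+s\le s^2/(2e)$, we get $E\ln^+s_I<2$.

The right side of (16) is therefore at most $47$. By (3) and (13),

$$\Phi\ln2=\ln\operatorname{vol}\Lambda-n\ln2-nE\ln s_I\ge n\ln(1/\delta)-47n.$$

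Theorem 2 gives $\zeta^*\ge n\log(1/\delta)-48n\log e$, and $48\log e<70$. ∎

## Appendix C: Proof of Theorem 6

Lattices with $\varepsilon=O(1/n)$ were obtained by Ordentlich [12]. We also need control of the diagonal of $V$, so we give a second-moment argument for the standard mod-$p$ ensemble [13].

Let $n$ be large, and take a prime $p$ with $n^n\le p\le2n^n$. Define $r$ by $\operatorname{vol}(r\mathbb B_n)=p$, and put $\kappa=\sqrt n/2$. By (1),

$$n^{3/2}/5\le r\le n^{3/2},\qquad\kappa\le3r/n.$$

By comparison with unit cubes, any ball of radius $R\ge\kappa$ contains between $p((R-\kappa)/r)^n$ and $p((R+\kappa)/r)^n$ integer points.

Choose $c$ uniformly in $\mathbb F_p^n$, and let

$$\Lambda=\{y\in\mathbb Z^n:\ c\cdot y\equiv0\pmod p\}.$$

The event $\mathcal A=\{c_1\ne0\}$ has probability $1-1/p$. On $\mathcal A$, the lattice has an upper triangular generator matrix with diagonal $(p,1,\dots,1)$, and $r_\Lambda=r$.

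*Minimum distance.* A nonzero integer vector of length at most $r/2$ is nonzero modulo $p$, so it belongs to $\Lambda$ with probability $1/p$. Hence

$$\Pr\{\lambda_1(\Lambda)\le r/2\}\le(1/2+3/n)^n\to0.$$

*Second moment.* Independently choose $x$ uniformly in $[0,1)^n$ and $b$ uniformly in $\mathbb F_p$. Let $\xi$ be the distance from $x$ to $\{y\in\mathbb Z^n:c\cdot y\equiv b\}$. Given any $c$ with $c_1\ne0$, the variable $\xi$ has the law of $\|Z\|$, and $\xi\le p/2+\kappa$.

For $0<\rho\le p/4$, the ball of radius $\rho+\kappa$ about $x$ contains at least $p(\rho/r)^n$ integer points, and these are distinct modulo $p$. For these points the events $c\cdot y\equiv b$ are pairwise independent, each of probability $1/p$. Chebyshev's inequality gives $\Pr\{\xi>\rho+\kappa\}\le(r/\rho)^n$. Therefore

$$E\big[(\xi-\kappa)_+^2\mathbf 1_{\mathcal A}\big]\le r^2+\int_r^\infty2\rho\,(r/\rho)^n\,d\rho+p^2(4r/p)^n=r^2\big(1+O(1/n)\big).$$

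Since $\kappa\le3r/n$, the triangle inequality in $L^2$ gives $E[\xi^2\mid\mathcal A]\le r^2(1+O(1/n))$. Thus $E[\varepsilon(\Lambda)\mid\mathcal A]=O(1/n)$. As $\varepsilon\ge0$, Markov's inequality shows that some $c$ with $c_1\ne0$ gives both $\varepsilon(\Lambda)=O(1/n)$ and $\lambda_1(\Lambda)>r/2$.

*Rate.* For this lattice, $\mathcal V$ contains the centered ball of radius $r/4$, and hence the centered cube of side $n/10$. Theorem 3 with $a_i=n/10$ gives $\bar N\le2$ and

$$\bar\zeta\le\sum_i\lceil\log(40d_i)\rceil+n\le\log p+(2+\log40)\,n\le n\log n+8n.$$

The lower bound follows from Theorem 5. ∎
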